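# One Segmentation Nearly Matches Any Binary Associative Hierarchical Random Field under Independent Gaussian Pixel Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Associative hierarchical random fields (AHRFs) were designed so that inference could draw on many overlapping segmentations without committing to one. We determine how weak a pixel classifier such inference can correct. The setting has two labels and $n$ pixel scores of strength $\mu\ge n^{-1/2}$, corrupted by independent standard Gaussian noise on which the other potentials do not depend.

For every AHRF, whatever its depth and number of segmentations, and every $\delta>0$, we prove that one random segmentation is nearly as accurate. On every ground truth, voting within its segments at strength $C_\delta\mu$ has expected error at most eight times that of the AHRF, plus $\delta$. The constant $C_\delta$ depends only on $\delta$, and the proof covers every graph-representable energy. For arbitrary submodular energies the result holds with a further factor $\log n$ in the strength, and a factor of order $\sqrt{\log n}$ is unavoidable.

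In this setting, therefore, a hierarchy cannot in general select among segmentations. We give an example with two segmentations on which every AHRF needs constant strength to reach an error below 1%, while a linear program has vanishing error at polynomially small strength.

**Index Terms**—Conditional Random Fields, Graph Cuts, Submodular Functions, Segmentation, Statistical Lower Bounds.

## 1 Introduction

A random field improves on a pixel classifier by pooling evidence. The simplest way to pool is to fix a segmentation and let the pixels of each segment vote. Pairwise fields, Robust $P^N$ potentials (Kohli et al, 2008) and associative hierarchical random fields (Ladický et al, 2014) are increasingly flexible alternatives. With two labels, all of them can be minimised exactly by a graph cut.

Much is known about the energies these models can represent. Their purpose, however, is to label pixels correctly. This paper asks how much noise the best possible hierarchy can remove.

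### 1.1 Selecting Segments

Ladický et al (2014) describe inference in an AHRF as assembling a jigsaw from the best pieces of several segmentations. This suggests a guarantee. If the ground truth is a union of large pieces from the available segmentations, inference should do nearly as well as a vote over those pieces, without being told which they are. A vote over pieces of $m$ pixels succeeds at a signal-to-noise ratio of order $m^{-1/2}$.

We show that under independent Gaussian pixel noise no binary AHRF has this guarantee, whatever auxiliary variables and weights it uses. The reason is a general one: when graph-cut inference succeeds, a segmentation chosen before the pixel scores are seen would also have succeeded.

### 1.2 Overview of the Results

We work with two labels and Gaussian pixel scores of strength $\mu\ge n^{-1/2}$.

1) Every graph-representable energy is matched by voting over one random segmentation, up to a factor 8 and an additive $\delta$ in the error, and a factor $C_\delta$ in the strength (Theorem 1). This characterises the strength that the best AHRF needs (Corollary 1).

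2) Every submodular energy is matched in the same way, with a further factor $\log n$ in the strength (Theorem 2).

3) There are problems built from $O(\log n)$ segmentations on which every AHRF needs constant strength, while a linear program needs only about $n^{-1/2}$ (Theorem 3 and Proposition 1).

4) Some submodular energies succeed at a strength smaller by a factor of order $\sqrt{\log n}$ than any graph cut requires (Theorem 4).

### 1.3 Scope

The energy may depend arbitrarily on colours, segmentations and segment classifiers, provided that the pixel noise is independent of them. Potentials computed from the noisy scores themselves are not covered. Some such restriction is necessary, since otherwise the output of any algorithm could be written into the potentials.

The results concern weak evidence and a fixed error level. They do not address fine boundary accuracy or more than two labels. The segmentation we obtain need not be one of those supplied to the model, and its segments need not be connected.

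## 2 Random Field Formulation

Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$, be the pixels and $\mathbf z\in\{0,1\}^n$ the ground truth. The pixel classifier returns
$$\mathbf y=\mu(2\mathbf z-\mathbf 1)+\xi,\qquad \xi\sim N(0,\mathrm{Id}).\tag{1}$$
For a finite-valued energy $E:\{0,1\}^n\to\mathbb R$, which may depend on $\mu$, the inferred labelling and its *error* are
$$\hat{\mathbf x}(\mathbf y)=\arg\min_{\mathbf x}\big(E(\mathbf x)-\langle\mathbf y,\mathbf x\rangle\big),\qquad R_E(\mathbf z;\mu)=\tfrac1n\,\mathbb E\|\hat{\mathbf x}(\mathbf y)-\mathbf z\|_1 .\tag{2}$$
The minimiser is almost surely unique. For a distribution $D$ of ground truths, $R_E(D;\mu)$ is the average error.

We write $\Delta(\cdot)$ for an indicator and $\mathbf y(c)=\sum_{i\in c}y_i$. The notation $A\gtrsim B$ means that $A$ is at least a positive absolute constant times $B$.

### 2.1 Hierarchical Random Fields

A binary AHRF has pixel variables in $\{0,1\}$ and auxiliary variables in $\{0,1,L_F\}$, where $L_F$ is the free label. Its energy $E(\mathbf x)$ is the minimum, over the auxiliary variables, of a sum of arbitrary unary terms and pairwise terms of the forms
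$$\sum_{l=0,1}\omega_l\,\Delta(x_c=l\wedge x_d\ne l),\qquad \sum_{l=0,1}\omega_l\,\big|\Delta(x_c=l)-\Delta(x_d=l)\big|.\tag{3}$$
Each term has its own weights $\omega_l\ge0$. The first form joins a parent to a child, and the second joins neighbours.

An energy is *graph-representable* if it is the minimum, over binary auxiliary variables, of an affine function plus terms $\omega\,x_v(1-x_w)$ with $\omega\ge0$ (Kolmogorov and Zabih, 2004). Such energies are submodular.

Every binary AHRF is graph-representable, by the encoding of Ladický et al (2014). Put $x_c^+=\Delta(x_c=1)$ and $x_c^-=\Delta(x_c\ne0)$, and exclude the fourth state by a large multiple of $x_c^+(1-x_c^-)$. Unary terms become affine. The first form in (3) becomes $\omega_1x_c^+(1-x_d^+)+\omega_0x_d^-(1-x_c^-)$, and the second is the sum of two such terms.

### 2.2 Voting over a Segmentation

A *segmentation* $P$ is a partition of $\mathcal V$. Its *impurity* $\mathrm{imp}(P,\mathbf z)$ is the least fraction of errors made by a labelling that is constant on each segment. *Voting* gives the segment $c$ the label $\Delta(\mathbf y(c)>0)$. Its error satisfies
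$$R_P(\mathbf z;\mu)\le \mathrm{imp}(P,\mathbf z)+\frac1\mu\sqrt{|P|/n}.\tag{4}$$
Indeed, suppose the true majority in $c$ has margin $m$. A wrong vote adds $m$ errors and requires $|\xi(c)|\ge\mu m$. The expected excess is thus at most $\sqrt{|c|}/\mu$, and (4) follows by Cauchy–Schwarz. Voting is the limit of a $P^N$ model on $P$ as its weights grow.

### 2.3 The Main Theorems

**Theorem 1:** For each $\delta\in(0,1)$ there is a constant $C_\delta$, polynomial in $1/\delta$, with the following property. Let $E$ be graph-representable and $\mu\ge n^{-1/2}$. Then there is a random segmentation $P$, whose law depends only on $E$, $\mu$ and $\delta$, such that $|P|\le C_\delta\mu^2n$ and, for every $\mathbf z\in\{0,1\}^n$,
$$\mathbb E\,\mathrm{imp}(P,\mathbf z)\le\mathbb E\,R_P(\mathbf z;C_\delta\mu)\le 8R_E(\mathbf z;\mu)+\delta.$$

**Theorem 2:** If $E$ is only assumed submodular, the same holds with $|P|\le C_\delta\mu^2n\log^2n$ and
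$$\mathbb E\,\mathrm{imp}(P,\mathbf z)\le\mathbb E\,R_P(\mathbf z;C_\delta\mu\log n)\le 2R_E(\mathbf z;\mu)+\delta.$$

These are proved in sections 4 and 5. Let $k_D(\varepsilon)$ be the least number of segments in a fixed segmentation whose expected impurity under $D$ is at most $\varepsilon$.

**Corollary 1:** Let $\mu\ge n^{-1/2}$ and $0<\varepsilon<1$. If some binary AHRF has $R_E(D;\mu)\le\varepsilon$, then $\mu^2\ge k_D(9\varepsilon)/(C_\varepsilon n)$. Conversely, if $\mu^2\ge k_D(\varepsilon)/(\varepsilon^2n)$, then a $P^N$ model on one segmentation has error at most $3\varepsilon$.

*Proof:* For the first claim, average Theorem 1 over $D$ and fix the best $P$. For the second, use (4) with sufficiently large weights. □

## 3 Relation to Previous Work

### 3.1 Models Based on Segments

Ladický et al (2014) show that models over one segmentation, over intersections of segments (Pantofaru et al, 2008) and over a segmentation tree (Lempitsky et al, 2011) are special AHRFs. Theorem 1 is a statistical converse to the first of these inclusions. Russell et al (2010) study inference in AHRFs in terms of the energy reached, rather than the pixels labelled correctly. The selector of section 6.2 is a region selection relaxation of the kind used by Kumar and Koller (2010).

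### 3.2 The Power of Auxiliary Variables

Živný et al (2009) proved that some submodular energies are not graph-representable. Bilmes and Bai (2017) proved that depth strictly enlarges the related class of deep submodular functions. Both results concern exact equality of energies. Theorems 1 and 4 address the corresponding questions for the accuracy of the minimiser.

### 3.3 Statistical Guarantees

Existing analyses typically fix a penalty or a graph. Examples are level set recovery (Bach, 2011), total variation denoising (Hütter and Rigollet, 2016; Sadhanala et al, 2016) and Hamming error in pairwise models (Globerson et al, 2015). We know of no earlier bound on the accuracy of the best energy in the whole graph-representable or submodular class.

### 3.4 Techniques

The link between cuts and projections in section 4.1 is classical (Fujishige, 2005; Chambolle and Darbon, 2009; Bach, 2011), and the integration by parts is that of Stein (1981). Lemma 4 is a monotone form of the Lipschitz arguments used for cut sparsifiers (Makarychev and Makarychev, 2010) and cut inequalities (Bao et al, 2015). Lemma 5 uses region growing (Leighton and Rao, 1999). The rank estimate in section 7 follows Kudekar et al (2017).

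## 4 Inference under Perturbed Evidence

A submodular energy responds to a small change in the evidence by averaging it over blocks of pixels. We will perturb the noise so that pixels in a common block nearly always share their true label. We will also show that each pixel must be averaged with about $\mu^{-2}$ others. Together these facts produce large, nearly pure segments.

Throughout this section $E$ is submodular, normalised so that $E(\mathbf 0)=0$.

### 4.1 Block Averaging

The base polytope of $E$ is
$$B=\{\mathbf p:\ \langle\mathbf p,\mathbf x\rangle\le E(\mathbf x)\ \ \forall\mathbf x,\quad \langle\mathbf p,\mathbf 1\rangle=E(\mathbf 1)\}.$$
Let $\mathbf p(\mathbf y)$ be the Euclidean projection of $\mathbf y$ onto $B$, and put $\mathbf u(\mathbf y)=\mathbf y-\mathbf p(\mathbf y)$. The minimum-norm-point theorem (Fujishige, 2005) states that the least minimiser in (2) satisfies
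$$\hat x_i(\mathbf y)=\Delta(u_i(\mathbf y)>0),\qquad E(\hat{\mathbf x}(\mathbf y))=\langle\mathbf p(\mathbf y),\hat{\mathbf x}(\mathbf y)\rangle.\tag{5}$$
We use this minimiser for every $\mathbf y$.

The constraints tight at a point of $B$ are closed under intersection and include $\mathbf 1$. Their span is therefore the space of vectors constant on the blocks of some partition. Let $\Pi(\mathbf y)$ be the orthogonal projection onto this span at $\mathbf p(\mathbf y)$. It averages over blocks, so it is symmetric and nonnegative, with unit row sums.

The points that project into the relative interior of a given face form a convex set, on which $\mathbf u$ is affine with linear part $\Pi$. Hence, along any line and for all but finitely many $t$,
$$\tfrac{d}{dt}\mathbf u(\mathbf y+t\mathbf v)=\Pi(\mathbf y+t\mathbf v)\,\mathbf v.\tag{6}$$
In particular, $\mathbf u$ is order-preserving and $\mathbf u(\mathbf y+t\mathbf 1)=\mathbf u(\mathbf y)+t\mathbf 1$.

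### 4.2 Signatures

Fix a distribution $D$ with support $\Omega$. A *signature* is an element of $\mathcal Q=\{0,1\}^\Omega$. We order signatures pointwise and give them the metric
$$d(\sigma,\sigma')=\Pr_{\mathbf z\sim D}[\sigma(\mathbf z)\ne\sigma'(\mathbf z)].$$
Pixel $i$ has a true signature and, for each noise vector $\xi$, an inferred signature:
$$\tau_i(\mathbf z)=z_i,\qquad\sigma_i(\mathbf z)=\hat x_i\big(\xi+\mu(2\mathbf z-\mathbf 1)\big).$$
The same $\xi$ is used for all $\mathbf z$, and $\sigma_i$ is order-preserving in $\xi$. The numbers $\varepsilon_i=\mathbb E\,d(\sigma_i,\tau_i)$ have average $R_E(D;\mu)$.

Call pixel $i$ *undecided* if $|u_i(\xi)|\le\mu$. Adding the signal moves $u_i$ by at most $\mu$, so a pixel with nonconstant $\sigma_i$ is undecided.

Define the *slack* of $\mathbf f\in\mathbb R^n$ by
$$\mathrm{sl}_\xi(\mathbf f)=\max_{\mathbf p\in B}\langle\mathbf f,\mathbf p-\mathbf p(\xi)\rangle.$$
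It is subadditive and positively homogeneous. Let $\mathbf y=\xi+\mu(2\mathbf z-\mathbf 1)$ and $\mathbf x=\hat{\mathbf x}(\mathbf y)$. Since projection is nonexpansive, (5) gives
$$\mathrm{sl}_\xi(\mathbf x)\le E(\mathbf x)-\langle\mathbf p(\xi),\mathbf x\rangle=\langle\mathbf p(\mathbf y)-\mathbf p(\xi),\mathbf x\rangle\le\mu n.\tag{7}$$

### 4.3 Perturbations of Small Slack

The perturbation in the next lemma may depend on the noise, provided that it does so monotonically. This will let us build it from the inferred labellings.

**Lemma 1:** Let $\mathbf f_0,\dots,\mathbf f_J$ be measurable functions of $\xi$, each taking finitely many values in $\mathbb R^n$, and put $\mathbf m(\xi,\mathbf g)=\mathbf f_0+\sum_{t=1}^Jg_t\mathbf f_t$. Let $M\ge1$. Suppose that for every $\mathbf g\in[-2,2]^J$ the vector $\mathbf m$ is order-preserving in $\xi$, lies in $[0,M]^n$, and has slack at most $M\mu n$.

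Let $\theta\ge\mu$, let $\mathbf g$ be uniform on $[-1,1]^J$ and independent of $\xi$, and put
$$\Pi=\Pi\big(\xi+\theta\mathbf m(\xi,\mathbf g)\big),\qquad\Gamma_{ij}=\sum_{t=1}^J(1-g_t^2)(f_{t,i}-f_{t,j})^2.$$
Then
$$\mathbb E\sum_{i,j}\Pi_{ij}\Gamma_{ij}\le 4M\mu n/\theta.\tag{8}$$
Moreover, for each fixed $\mathbf g$, pixel $i$ and set $N\subseteq\mathcal V$,
$$\mathbb E_\xi\Big[\Delta(i\text{ undecided})\sum_{j\in N}\Pi_{ij}\Big]\le3\theta M\sqrt{|N|}.\tag{9}$$

*Proof:* Fix $\xi$ and put $\mathbf e(\mathbf g)=\mathbf p(\xi+\theta\mathbf m(\xi,\mathbf g))-\mathbf p(\xi)$. Projection onto a convex set is a monotone operator, so $\langle\mathbf m(\xi,\mathbf g),\mathbf e\rangle\ge0$. By the slack bound at $2\mathbf g$,
$$\sum_{t\ge1}g_t\langle\mathbf f_t,\mathbf e\rangle=\langle\mathbf m(\xi,2\mathbf g)-\mathbf m(\xi,\mathbf g),\mathbf e\rangle\le M\mu n.$$
By (6), for almost every $\mathbf g$,
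$$\frac{\partial}{\partial g_t}\langle\mathbf f_t,\mathbf e\rangle=\theta\langle\mathbf f_t,(\mathrm{Id}-\Pi)\mathbf f_t\rangle=\frac\theta2\sum_{i,j}\Pi_{ij}(f_{t,i}-f_{t,j})^2.$$
For Lipschitz $\psi$ and $g$ uniform on $[-1,1]$, integration by parts gives $\mathbb E[(1-g^2)\psi'(g)]=2\,\mathbb E[g\psi(g)]$. Applying this in each coordinate and summing proves (8).

For (9), let $\phi(\xi)$ be $u_i(\xi+\theta\mathbf m(\xi,\mathbf g))$ clipped to $[-2\mu,\theta M+2\mu]$. If $i$ is undecided, the unclipped value lies in the interior of this interval.

Let $\mathbf v$ be the indicator vector of $N$. For $h>0$ we have $\mathbf m(\xi+h\mathbf v,\mathbf g)\ge\mathbf m(\xi,\mathbf g)$. So the quotient $(\phi(\xi+h\mathbf v)-\phi(\xi))/h$ is at least the nonnegative quotient obtained by holding $\mathbf m$ fixed. As $\mathbf m$ takes finitely many values, (6) shows that for almost every $\xi$ its lower limit as $h\downarrow0$ is at least $\Delta(i\text{ undecided})(\Pi\mathbf v)_i$. By Fatou's lemma, the left side of (9) is at most
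$$\frac{d}{dh}\,\mathbb E\phi(\xi+h\mathbf v)\Big|_{h=0}=\mathbb E\big[\langle\xi,\mathbf v\rangle\phi(\xi)\big]\le\frac{\theta M+4\mu}{2}\sqrt{|N|}.$$
This is at most $3\theta M\sqrt{|N|}$. □

We will use Lemma 1 through the following count. The functions $\mathbf f_t$ may now also depend on auxiliary randomness that is independent of $(\xi,\mathbf g)$.

**Lemma 2:** Suppose the hypotheses of Lemma 1 hold, with the same $M$, for each value of the auxiliary randomness. Let $G$ be a random set of undecided pixels with $\mathbb E|G|\ge\beta n>0$. Let $N_1,\dots,N_n$ be sets of pixels determined by $\mathbf g$ and the auxiliary randomness alone. Suppose that, for some $0<\chi\le M$,
$$i,j\in G\ \text{ and }\ \Gamma_{ij}\le\chi\quad\Longrightarrow\quad j\in N_i.$$
Then
$$\max_i\mathbb E|N_i|\gtrsim\frac{\beta^8\chi^2}{M^4\mu^2}.$$

*Proof:* Take $\theta=8M\mu/(\chi\beta^2)\ge\mu$. By Cauchy–Schwarz,
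$$\sum_{i,j\in G}\Pi_{ij}=\|\Pi\mathbf 1_G\|^2\ge|G|^2/n,$$
and the right side has expectation at least $\beta^2n$. By (8), pairs with $\Gamma_{ij}>\chi$ contribute at most $\beta^2n/2$ in expectation. The other pairs have $i$ undecided and $j\in N_i$. Applying (9) conditionally on everything except $\xi$, and then Jensen's inequality, we obtain
$$\beta^2n/2\le3\theta Mn\,\big(\max_i\mathbb E|N_i|\big)^{1/2}.$$
Substituting $\theta$ proves the claim. □

### 4.4 Large Groups of Similar Pixels

Fix $a\in[0,1]$ and $\delta\in(0,1)$. Call pixel $i$ *$a$-reliable* if $\varepsilon_i\le a$ and $\tau_i$ is at distance more than $a+\delta$ from both constant signatures. For a given $\xi$, call it *accurate* if $d(\sigma_i,\tau_i)\le a+\delta$.

By Markov's inequality, a reliable pixel is accurate with probability at least $\delta/2$. When it is accurate, $\sigma_i$ is nonconstant, so the pixel is undecided.

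For a nonempty set $U$ of pixels, write
$$b(U,r)=\max_{i\in U}\big|\{j\in U:d(\tau_i,\tau_j)\le r\}\big|,\qquad r_1=2a+6\delta,\qquad r_2=8a+18\delta.$$

**Lemma 3:** If $U$ is a set of at least $\alpha n>0$ pixels, all $a$-reliable, then
$$b(U,r_1)\gtrsim\frac{\alpha^8\delta^{14}}{\mu^2\log^2n}.$$

*Proof:* Let $K=\lceil2\delta^{-2}\log(en)\rceil$, and draw $\mathbf z^1,\dots,\mathbf z^K$ independently from $D$. Use the perturbation
$$m_i=\sum_{t=1}^K(2+g_t)\,\sigma_i(\mathbf z^t).\tag{10}$$
By (7), it satisfies the hypotheses of Lemma 1 with $M=4K$. Define the pseudometric
$$\hat d(\sigma,\sigma')=\frac3{2K}\sum_{t=1}^K(1-g_t^2)\,|\sigma(\mathbf z^t)-\sigma'(\mathbf z^t)|.\tag{11}$$
For fixed arguments it has mean $d(\sigma,\sigma')$. By Hoeffding's inequality, a deviation of $\delta$ in a given direction has probability at most $e^{-K\delta^2/2}$.

Let $G$ consist of the accurate pixels of $U$ with $\hat d(\sigma_i,\tau_i)\le a+2\delta$. Conditioning on $\xi$ shows that $\mathbb E|G|\ge\alpha\delta n/4$. For $i\in U$ put
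$$N_i=\{j\in U:\hat d(\tau_i,\tau_j)\le2a+5\delta\},$$
and let the other $N_i$ be empty.

With $\chi=2K\delta/3$, the condition $\Gamma_{ij}\le\chi$ says that $\hat d(\sigma_i,\sigma_j)\le\delta$. For $i,j\in G$, the triangle inequality then gives $j\in N_i$. Finally,
$$\mathbb E|N_i|\le b(U,r_1)+ne^{-K\delta^2/2}\le2b(U,r_1).$$
Lemma 2 with $\beta=\alpha\delta/4$ completes the proof. □

## 5 Graph Constructions

The logarithm in Lemma 3 pays for distinguishing a pixel from $n$ possible partners. When $E$ is graph-representable, a second perturbation confines the partners to one ball of signatures.

### 5.1 Cuts from Lipschitz Functions

**Lemma 4:** Let $E$ be graph-representable, and let $F:\mathcal Q\to\mathbb R$ be order-preserving and $L$-Lipschitz. Then the vector with entries $f_i=F(\sigma_i)$ has $\mathrm{sl}_\xi(\mathbf f)\le L\mu n$.

*Proof:* The energy $E'(\mathbf x)=E(\mathbf x)-\langle\mathbf p(\xi),\mathbf x\rangle$ is graph-representable and has minimum zero. Take a network for it and pass to the residual network of a maximum flow. This has capacities $\omega_{vw}\ge0$, and $E'(\mathbf x)$ is exactly the least capacity of a cut whose source side meets $\mathcal V$ in $\{i:x_i=1\}$.

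For each $\mathbf z\in\Omega$, choose such a least cut for the labelling $(\sigma_i(\mathbf z))_i$. By (7), its capacity is at most $\mu n$. For every node $v$, let $\sigma_v(\mathbf z)$ indicate that $v$ is on the source side of this cut. This extends the signatures to the whole network. The source has signature $\mathbf 1$ and the sink has signature $\mathbf 0$.

For $F(\mathbf 0)\le t<F(\mathbf 1)$, the nodes with $F(\sigma_v)>t$ form the source side of a cut. Let $\mathbf x^t$ be its labelling of the pixels. For every $\mathbf p\in B$, its capacity is at least $E'(\mathbf x^t)\ge\langle\mathbf x^t,\mathbf p-\mathbf p(\xi)\rangle$. Integrating over $t$, and using $\langle\mathbf 1,\mathbf p-\mathbf p(\xi)\rangle=0$, gives
$$\mathrm{sl}_\xi(\mathbf f)\le\sum_{v,w}\omega_{vw}\big(F(\sigma_v)-F(\sigma_w)\big)^+.$$
The two assumptions on $F$ give
$$F(\sigma_v)-F(\sigma_w)\le F(\sigma_v)-F(\sigma_v\wedge\sigma_w)\le L\Pr_{\mathbf z}[\sigma_v(\mathbf z)=1,\ \sigma_w(\mathbf z)=0].$$
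So the sum is at most $L$ times the average capacity of the chosen cuts. □

### 5.2 Removing the Logarithm

**Lemma 5:** Let $E$ be graph-representable. If $U_0$ is a set of at least $\alpha n>0$ pixels, all $a$-reliable, then
$$b(U_0,r_2)\gtrsim\alpha^9\delta^{17}/\mu^2.$$

*Proof:* Put $S=b(U_0,r_2)$. For $0<\gamma\le\alpha$, let $q(\gamma)$ be the least value of $b(U,r_1)$ over subsets $U\subseteq U_0$ with $|U|\ge\gamma n$. Then $1\le q(\gamma/2)\le q(\gamma)\le S$. We first prove
$$q(\gamma)\gtrsim\frac{\gamma^8\delta^{16}}{\mu^2\ell^4},\qquad\text{where }\ \ell=\log\frac{eS}{\gamma\delta\,q(\gamma/2)}.\tag{12}$$
Let $U$ attain $q(\gamma)$, and write $q'=q(\gamma/2)$.

*Step 1: centres.* While at least $\gamma n/2$ pixels of $U$ are uncovered, one of them has at least $q'$ uncovered pixels within distance $r_1$, measured between true signatures. Make it a centre and cover those pixels. This yields at most $n/q'$ centres, covering a set $U'$ of at least $\gamma n/2$ pixels.

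For $Y\subseteq\mathcal Q$, let $\nu(Y)$ be the expected number of accurate pixels $i\in U'$ with $\sigma_i\in Y$. This measure has total mass at least $\gamma\delta n/4$. It is supported within distance $\rho=3a+7\delta$ of the true signatures of the centres.

For a centre $c$ and an accurate pixel $i$,
$$d(\sigma_i,\tau_c)\le\rho+\delta\quad\Longrightarrow\quad d(\tau_i,\tau_c)\le r_2/2.\tag{13}$$
So the ball of radius $\rho+\delta$ about $\tau_c$ has $\nu$-mass at most $S$.

*Step 2: separated cores.* Put
$$\nu_*=\gamma\delta q'/8,\qquad T=1+\lceil\log_2(S/\nu_*)\rceil=O(\ell),\qquad\eta=\delta/T.$$
Start with $Y=\mathcal Q$ and process the centres in turn. For the centre $c$, let $Y_h$ be the part of $Y$ within distance $\rho+h\eta$ of $\tau_c$. Some $h\in\{0,\dots,T-1\}$ satisfies
$$\nu(Y_{h+1})\le2\nu(Y_h)+\nu_*,$$
since otherwise $\nu(Y_T)>2^{T-1}\nu_*\ge S$. Call $Y_h$ the *core* of $c$, and delete $Y_{h+1}$ from $Y$.

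Distinct cores are more than $\eta$ apart. The whole support of $\nu$ is eventually deleted, and the terms $\nu_*$ total at most $\gamma\delta n/8$. Hence the cores have total mass at least $\gamma\delta n/16$. They do not depend on $\xi$.

*Step 3: the perturbation.* For each nonempty core put
$$\varphi_c(\sigma)=\big(1-2\,d(\sigma,\mathrm{core}_c)/\eta\big)^+.$$
These functions are $(2/\eta)$-Lipschitz and have disjoint supports. For coefficients $|g'_c|\le2$, the sum $\sum_cg'_c\varphi_c$ is therefore $(8/\eta)$-Lipschitz and bounded by 2 in absolute value. Consequently
$$F(\sigma)=2+\frac8\eta\,d(\sigma,\mathbf 0)+\sum_cg'_c\,\varphi_c(\sigma)$$
is order-preserving and $(16/\eta)$-Lipschitz, with values in $[0,16/\eta]$.

Take $K=\lceil2\ell/\delta^2\rceil$ and add $F(\sigma_i)$ to the perturbation (10). The $g_t$ and $g'_c$ together form the vector $\mathbf g$ of Lemma 1. By Lemma 4, its hypotheses hold with
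$$M=4K+16/\eta=O(\ell/\delta^2).$$

*Step 4: counting.* Keep the definition (11). Let $G$ consist of the accurate pixels $i\in U'$ such that $\hat d(\sigma_i,\tau_i)\le a+2\delta$ and $\sigma_i$ lies in a core $c$ with $|g'_c|\le1/2$. Fix $\xi$ and an accurate pixel whose inferred signature lies in a core. The conditions on $\hat d$ and $g'_c$ are then independent, and each has probability at least $1/2$. Hence $\mathbb E|G|\ge\gamma\delta n/64$.

Take $\chi=1/2$, and suppose that $i,j\in G$ have $\Gamma_{ij}\le\chi$. Their inferred signatures lie in the same core, as otherwise $\Gamma_{ij}\ge3/4$. By (13), $d(\tau_i,\tau_j)\le r_2$. Also $\hat d(\sigma_i,\sigma_j)\le3/(4K)\le\delta$. So $j$ belongs to
$$N_i=\{j\in U:\ d(\tau_i,\tau_j)\le r_2,\ \ \hat d(\tau_i,\tau_j)\le2a+5\delta\},$$
where again $N_i$ is taken to be empty for $i\notin U$. Only $S$ pixels are now candidates, and
$$\mathbb E|N_i|\le q(\gamma)+Se^{-\ell}\le2q(\gamma).$$
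Lemma 2 with $\beta=\gamma\delta/64$ gives (12).

*Step 5: choosing $\gamma$.* The ratio $H(\gamma)=S/q(\gamma)$ lies in $[1,n]$. So some $\gamma\in\{\alpha,\alpha/2,\alpha/4,\dots\}$ maximises $\gamma^{16}H(\gamma)$. For this $\gamma$, write $H=H(\gamma)$. Then
$$H(\gamma/2)\le2^{16}H,\qquad\gamma\ge\alpha H^{-1/16}.$$
It follows that $\ell=O(\log(eH/(\alpha\delta)))$, and so $\ell^4=O(H^{1/2}/(\alpha\delta))$. By (12),
$$S=Hq(\gamma)\gtrsim H\cdot\frac{\alpha^8H^{-1/2}\delta^{16}}{\mu^2}\cdot\frac{\alpha\delta}{H^{1/2}}=\frac{\alpha^9\delta^{17}}{\mu^2}.\qquad\square$$

### 5.3 Building the Segmentation

*Proof of Theorems 1 and 2:* The first inequality in each theorem holds by the definition of impurity. For the second, we may assume that $1/\delta$ is an integer, and it suffices to obtain an additive error $O(\delta)$.

First fix $D$, and let $E$ be graph-representable. Round each $\varepsilon_i$ up to a multiple $a_i$ of $\delta$. Pixels whose true signature is within $a_i+\delta$ of a constant form at most two segments, one for each constant. Group the other pixels by their value $a=a_i$. There are at most $2/\delta$ groups, and each consists of $a$-reliable pixels.

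While a group has at least $\delta^2n$ pixels left, apply Lemma 5 with $\alpha=\delta^2$ and remove the resulting ball as a segment. Each such segment has $\gtrsim\delta^{35}/\mu^2$ pixels. At most $2\delta n$ pixels remain at the end, and they form one last segment. Since $\mu^2n\ge1$, the number of segments is at most some $k=O(\delta^{-35}\mu^2n)$ that does not depend on $D$.

Label each ball with the true label of its centre, and each of the first two segments with its constant. Outside the last segment, pixel $i$ is then wrong with probability at most $8a_i+18\delta$. Hence
$$\mathbb E_{\mathbf z\sim D}\big[\mathrm{imp}(P,\mathbf z)-8R_E(\mathbf z;\mu)\big]\le28\delta.\tag{14}$$

For every $D$, some segmentation with at most $k$ segments satisfies (14). There are finitely many segmentations and ground truths. The minimax theorem therefore gives one random $P$ with at most $k$ segments such that
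$$\mathbb E\,\mathrm{imp}(P,\mathbf z)\le8R_E(\mathbf z;\mu)+28\delta\qquad\text{for all }\mathbf z.$$
By (4), voting at any strength of at least $\delta^{-1}\sqrt{k/n}$ adds at most $\delta$. This proves Theorem 1.

For Theorem 2, use Lemma 3 in place of Lemma 5. The balls have radius $2a_i+6\delta$, and $k=O(\delta^{-30}\mu^2n\log^2n)$. □

## 6 Selecting from Multiple Segmentations

### 6.1 Hierarchies as Segment Selectors

Call $D$ *separating* if every two distinct pixels receive different labels with probability at least $1/4$.

**Theorem 3:** There is an absolute constant $\mu_0>0$ such that, for every separating $D$:

1) every graph-representable $E$ has $R_E(D;\mu)\ge1/100$ when $n^{-1/2}\le\mu\le\mu_0$;

2) every submodular $E$ has $R_E(D;\mu)\ge1/25$ when $n^{-1/2}\le\mu\le\mu_0/\log n$.

*Proof:* A segment $c$ with $m$ pixels in its minority contains at most $m|c|$ differently labelled pairs. The expected number of such pairs is at least $|c|(|c|-1)/8$, so $\mathbb Em\ge(|c|-1)/8$. A segmentation with at most $n/5$ segments thus has expected impurity at least $1/10$. Apply Theorems 1 and 2 with $\delta=1/50$ and $\mu_0^2=1/(5C_\delta)$. □

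Both of the following distributions are separating.

*Two segmentations.* On a $\sqrt n\times\sqrt n$ grid, choose between the rows and the columns with a fair coin. Label the chosen segments with independent fair coins.

*Logarithmically many segmentations.* Take $m=\lceil16\log n\rceil$ random labellings. By Hoeffding's inequality, a given pair of pixels is separated by fewer than $m/4$ of them with probability at most $n^{-2}$. So we can fix $m$ labellings for which this happens to no pair. Let $D$ be uniform on them, and regard each as a segmentation into at most two segments.

In both examples, one of the available segmentations is always exactly right and has very large segments. Yet no AHRF reaches an error below 1% unless individual pixels already carry constant evidence.

### 6.2 A Selector Based on Linear Programming

The obstruction is neither a lack of information nor computational hardness. Let $\mathcal S$ be a family of nonempty segments. Call a segmentation $P\subseteq\mathcal S$ a *jigsaw*, and assume that one exists. With $\lambda=\sqrt{2\log|\mathcal S|}$, solve
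$$W=\max\Big\{\sum_{c\in\mathcal S}w_c\big(|\mathbf y(c)|-\lambda\sqrt{|c|}\big):\ \mathbf w\ge0,\ \ \sum_{c\ni i}w_c=1\ \ \forall i\Big\}.\tag{15}$$
Each pixel $i$ then picks a segment $c\ni i$ with probability $w_c$ and takes its vote. The analysis is a standard penalised comparison, and the penalty is in the spirit of the overlapping group lasso (Jacob et al, 2009).

**Proposition 1:** For every $\mathbf z$ and every jigsaw $P$, this rule has error at most
$$\mathrm{imp}(P,\mathbf z)+\frac{1+\lambda}{2\mu}\sqrt{|P|/n}.$$

*Proof:* Put $\mathbf s=2\mathbf z-\mathbf 1$. Given $\mathbf y$, the expected number $Z$ of errors satisfies
$$2\mu Z=\mu n-\mu\sum_cw_c\,\mathbf s(c)\,\mathrm{sign}\,\mathbf y(c)\le\mu n-W+\sum_c\big(|\xi(c)|-\lambda\sqrt{|c|}\big)^+,$$
where we used $w_c\le1$. The last sum has expectation at most $|\mathcal S|\sqrt n\,e^{-\lambda^2/2}=\sqrt n$. Since $P$ is feasible in (15) and $\mathbb E|\mathbf y(c)|\ge\mu|\mathbf s(c)|$,
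$$\mathbb EW\ge\mu n\big(1-2\,\mathrm{imp}(P,\mathbf z)\big)-\lambda\sqrt{|P|n}.$$
Combining these bounds proves the claim. □

In the first example the error vanishes when $\mu\gg n^{-1/4}\sqrt{\log n}$. In the second it vanishes when $\mu\gg\sqrt{(\log\log n)/n}$. The second gap is nearly the largest possible, since strength of order $n^{-1/2}$ is needed to distinguish any two labellings.

## 7 Submodular Energies beyond Graph Cuts

The dependence on $n$ in Theorem 2 cannot be removed. Let $\mathcal V=\mathbb F_2^{2k+1}$ with $k\ge1$, and let $D$ be uniform on the affine functions $\mathcal V\to\mathbb F_2$. The labels are unbiased and pairwise independent. So $D$ is separating, and by Theorem 3 graph cuts need constant strength.

**Theorem 4:** For this $D$ and each $\varepsilon>0$, there is a submodular $E$ with $R_E(D;\mu)\le\varepsilon$ whenever $C'_\varepsilon/\sqrt{\log n}\le\mu\le1$, where $C'_\varepsilon$ depends only on $\varepsilon$. Every segmentation $P$ has $R_P(D;\mu')\ge(1-\mu')/2$ for all $\mu'>0$. Hence the factor $\log n$ in Theorem 2 cannot be replaced by $o(\sqrt{\log n})$.

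*Proof:* We identify labellings with sets and put $\mathbf s=2\mathbf z-\mathbf 1$.

*Voting.* Given $\mathbf z$, the expected excess of correct over wrong pixels in a segment $c$ is
$$|\mathbf s(c)|\,\Pr\big[|\xi(c)|<\mu'|\mathbf s(c)|\big]\le\mu'\,\mathbf s(c)^2/\sqrt{|c|}.$$
Pairwise independence gives $\mathbb E\,\mathbf s(c)^2=|c|$. Summing over segments proves the bound on $R_P$.

*The energy.* Let $\mathrm{rk}(X)$ be the dimension of the restriction to $X$ of the polynomials of degree at most $k$. This is the rank function of the Reed–Muller matroid, and $\mathrm{rk}(\mathcal V)=n/2$. For $\lambda\ge2$ put
$$\kappa(X)=\mathrm{rk}(X)+\mathrm{rk}(\mathcal V\setminus X)-n/2,\qquad E(X)=\min_Y\big(4\lambda\kappa(Y)+\lambda|X\triangle Y|\big).$$
Both are submodular, the second because it is a partial minimum of a submodular function.

An affine hyperplane has rank $\sum_{j\le k}\binom{2k}j$. So every ground truth $A$ has
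$$\kappa(A)\le\binom{2k}k=O\big(n/\sqrt{\log n}\big).\tag{16}$$
Averaging over the translates of one basis gives $\mathrm{rk}(X)\ge|X|/2$ for all $X$. Applied to the complement, this gives
$$\kappa(X)\ge\mathrm{rk}(X)-|X|/2.\tag{17}$$

*The rank of a random set.* Let $Z_p$ contain each pixel independently with probability $p$. Let $h(p)$ be the probability that a given pixel $i$ is spanned by $Z_p\setminus\{i\}$.

We use the sharp threshold theorem (Talagrand, 1994; Friedgut and Kalai, 1996). It states that the probability of an increasing event on $N$ coordinates, invariant under a transitive group, satisfies $h'\gtrsim h(1-h)\log N$. It applies here with $N=n-1$, because the affine group is doubly transitive.

Thus $h$ is within $O(1/\log n)$ of a unit step function in $L^1[0,1]$. Since $\frac d{dp}\mathbb E\,\mathrm{rk}(Z_p)=n(1-h(p))$, the integral of $1-h$ is $1/2$. The step is therefore at $1/2+O(1/\log n)$, and
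$$n/2-\mathbb E\,\mathrm{rk}(Z_{1/2})=n\int_{1/2}^1(1-h)\,dp=O(n/\log n).$$

Now let $\zeta$ have independent mean-zero entries in $[-\frac12,\frac12]$. Given $\zeta$, draw $Z$ by including pixel $i$ with probability $\frac12+\zeta_i$. Unconditionally, $Z$ has the law of $Z_{1/2}$. For every $X$,
$$|Z\cap X|-\mathrm{rk}(X)\le|Z\cap X|-\mathrm{rk}(Z\cap X)\le|Z|-\mathrm{rk}(Z).$$
Take expectations given $\zeta$, use (17), maximise over $X$ and average over $\zeta$. This gives
$$\mathbb E\max_X\big(\zeta(X)-\kappa(X)\big)=O(n/\log n).\tag{18}$$

*The error.* Let $Y$ attain the minimum defining $E(\hat{\mathbf x})$, and let $\bar{\mathbf y}$ be $\mathbf y$ clipped to $[-\lambda,\lambda]$. Minimising first over $X$ shows that $Y$ minimises $4\lambda\kappa(Y)-\bar{\mathbf y}(Y)$. It also shows that $\hat{\mathbf x}$ differs from $Y$ only where $|y_i|\ge\lambda$.

Write $\bar{\mathbf y}=\bar\mu\,\mathbf s+4\lambda\zeta$, where $\bar\mu\,\mathbf s$ is the mean of $\bar{\mathbf y}$. Then $\zeta$ is as in (18). Also $\bar\mu\ge\mu/2$, because $\mu\le1$ and $\lambda\ge2$. Comparing $Y$ with the ground truth $A$ gives
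$$\bar\mu\,|Y\triangle A|\le4\lambda\big(\kappa(A)-\zeta(A)+\zeta(Y)-\kappa(Y)\big).$$
By (16) and (18),
$$R_E(D;\mu)\le O\Big(\frac{\lambda}{\mu\sqrt{\log n}}\Big)+\Pr\big[|\xi_1|\ge\lambda-1\big].$$
Choosing first $\lambda$ and then $C'_\varepsilon$ large enough completes the proof. □

## 8 Conclusion

With two labels and independent Gaussian pixel noise, the strength that the best AHRF needs is governed by one quantity: the number of segments in a single nearly pure segmentation. At a fixed error level, and with the loss in error stated in Theorem 1, depth and overlap improve on this only by a constant factor.

Ladický et al (2014) suggest that their empirical gains come from the cues supplied at different scales. Our results agree with that explanation. They also indicate that selection among segmentations from weak evidence requires scoring the segments on that evidence, as in (15), or leaving the submodular class.

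We have not optimised the factor 8 or the dependence on $\delta$, and the present constants are too large to give numerical bounds for real images. For general submodular energies, the true loss lies between $\sqrt{\log n}$ and $\log n$. The case of three or more labels is not settled here.
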